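\documentclass[11pt]{article}
\usepackage{times,amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Bounds on the Rate of Nonlinear Locally Repairable Codes\\ with Availability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A code has locality $r$ and availability $t$ if every coordinate can be recovered from each of $t$ disjoint sets of at most $r$ other coordinates. For fixed $r$, the Tamo--Barg--Frolov bound limits the rate of such a code to $O(t^{-1/r})$. We improve the exponent without assuming linearity of the code or of its repair functions. For $r\ge2$ and any alphabet, the rate is at most $t^{-1/(r-1)+o(1)}$. For $r\geq 3$ and alphabets of size $t^{o(1)}$, it is at most $t^{-2/(r-1)+o(1)}$. Both bounds are uniform in the length. In particular, with locality three and a fixed alphabet, the optimal rate at every fixed relative distance below the Plotkin point is $t^{-1+o(1)}$. The method also tolerates repair errors. Every binary four-query locally correctable code of length $n$, with constant error tolerance and constant advantage, has at most $n^{1/2-\Omega(1)}$ message bits, even if it is nonlinear and its decoder errs on uncorrupted codewords.
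\end{abstract}

\section{Introduction}

Let $\cC\subseteq\Sigma^n$ be a code over an alphabet of size $q\ge2$, and let $R(\cC)=\frac1n\log_q|\cC|$ be its rate. A set $J\subseteq[n]\setminus\{i\}$ is a \emph{repair group} of coordinate $i$ if any two codewords that agree on $J$ also agree at $i$. In a locally repairable code (LRC) with locality $r$, every coordinate has a repair group of size at most $r$ \cite{GHSY}. If every coordinate has $t$ pairwise disjoint such groups, the code has \emph{availability} $t$ \cite{RPDV}. A storage system that uses this code can serve $t+1$ requests for one symbol in parallel.

For $t=1$, bounds that take the alphabet into account were obtained by shortening \cite{CM} and, for linear codes, by counting coset leaders, as in the work of Agarwal and Mazumdar \cite{AM}; see also \cite{Roth}. In that case locality costs at most a constant factor in rate. As $t$ grows, even the order of magnitude of the cost is in question. Storing each symbol $t+1$ times gives rate $1/(t+1)$, while Tamo, Barg and Frolov \cite{TBF} proved that every code satisfies
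\begin{equation}\label{eq:TBF}
R(\cC)\le\prod_{j=1}^t\Big(1+\frac1{jr}\Big)^{-1}=\Theta(t^{-1/r}).
\end{equation}
For binary \emph{linear} codes with $r=2$ the optimal rate is $\Theta((\log t)/t)$ \cite{BV,IS}. The proof in \cite{IS} again goes through coset leaders; see also \cite{KC}.

More is known when $t=\Omega(n)$, which is the setting of $r$-query locally correctable codes (LCCs). For binary codes and $r\geq3$,
\begin{equation}\label{eq:LDC}
\log|\cC|\le n^{1-2/r}(\log n)^{O(1)} .
\end{equation}
This is due to Kerenidis and de Wolf \cite{KdW} for even $r$ and to \cite{AGKM,BHKL,JM} for odd $r$, and it allows nonlinear codes and decoders that err. For binary linear codes, Kothari and Manohar \cite{KM1} proved a polylogarithmic bound when $r=3$. Alrabiah and Guruswami \cite{AG} sharpened it and obtained the exponent $1-2/(r-1)$ for odd $r$, by bounding the weight of coset leaders. Lin \cite{Lin} extended their approach to even $r$. For nonlinear codes, polylogarithmic bounds on $\log_q|\cC|$ are known under error-free repair when $r=2$ \cite{BGT}, and when $r=3$ and $q=2$ \cite{KM2}. The results in this paragraph contain factors of $\log n$, so as stated they give nothing when $t$ is fixed and $n\to\infty$.

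In this paper we raise the exponent $1/r$ in \eqref{eq:TBF} to $1/(r-1)$ over arbitrary alphabets ($r\ge2$), and to $2/(r-1)$ over small alphabets ($r\ge3$). The codes are arbitrary and the bounds do not depend on $n$. The first exponent is optimal for $r=2$ and the second for $r=3$. We also improve \eqref{eq:LDC} by a power of $n$ for every even $r\ge4$ and every constant advantage of the decoder. We know of no earlier polynomial improvement on the bound of \cite{KdW} in that generality.

Nonlinear codes have no coset leaders, and two of their repair equations cannot be added to cancel a symbol. We therefore only substitute repair equations into one another. Long substitutions were introduced in \cite{KM1,KM2}. Treating a frequent set of coordinates as one new coordinate is an idea from \cite{GKM,AGKM,KM1}. Our final step is a form of the argument of \cite{KdW}, in the matrix language of \cite{AGKM}. The new ingredient is Lemma~\ref{lem:cost}. It weights all the sets that occur in a substitution and bounds their probabilities by a recursion on the substitution tree, with no regularity assumption on how the groups of different coordinates overlap.

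Section~\ref{sec:main} states the results. Section~\ref{sec:method} develops the method, and the three subsections after it prove the three theorems.

\subsubsection*{Notations}
We write $[n]=\{1,\dots,n\}$. The logarithm $\log$ is to base $2$, and $\ln$ is natural. Subscripts on $O(\cdot)$ list the parameters on which the constant may depend. For a multiset $z$, $z(Q)$ is the multiplicity of $Q$ and $|z|$ is the total size. The sum of two multisets adds multiplicities. The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix.

\section{Rate upper bounds for LRCs with availability}

\subsection{Main results}\label{sec:main}

The first bound does not depend on the alphabet.

\begin{theorem}[Arbitrary alphabets]\label{thm:any}
Let $r,t\ge2$. Every code $\cC$ with locality $r$ and availability $t$ satisfies
\[
R(\cC)\le t^{-1/(r-1)}\,2^{O_r(\sqrt{\log t})}.
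\]
\end{theorem}

Over small alphabets the exponent doubles.

\begin{theorem}[Small alphabets]\label{thm:small}
Let $r\ge3$ and $t\ge2$. Every code $\cC$ with locality $r$ and availability $t$ over an alphabet of size $q$ satisfies
\[
R(\cC)\le t^{-2/(r-1)}\,2^{O_r(\sqrt{\log q\,\log t})}.
\]
\end{theorem}

For example, if $r=4$, $q$ is fixed and $t=\Omega(n)$, then $\log|\cC|\le n^{1/3+o(1)}$.

The third theorem allows the repair to fail. We call $\cC$ an $(r,\rho,\eta)$-LCC, where $0<\rho,\eta\le1/2$, if every $i\in[n]$ has a randomized decoder with the following property. Given any word within Hamming distance $\rho n$ of a codeword $x$, the decoder reads at most $r$ symbols and outputs $x_i$ with probability at least $1/2+\eta$. The decoder is \emph{non-adaptive} if it chooses all the positions before reading any of them.

\begin{theorem}[Repair with errors]\label{thm:lcc}
Let $r\ge4$ be even, and put
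\[
m=\Big\lceil\frac{\ln(4/\eta)}{2\eta^2}\Big\rceil,\qquad \kappa=\frac r2-\frac1{2m+1}.
\]
Every $(r,\rho,\eta)$-LCC of length $n\geq2$ with non-adaptive decoders satisfies
\[
\log|\cC|=O_{q,r,\rho,\eta}\big(n^{1-1/\kappa}\log^2n\big).
\]
For $q=2$ the same holds for adaptive decoders, with $\eta$ replaced by $2^{1-r}\eta$ in the definition of $m$.
\end{theorem}

Since $\kappa<r/2$, the exponent is smaller than the one in \eqref{eq:LDC}. For $r=4$ it is $\frac12-\frac1{8m+2}$.

Let $R_q(\delta,r,t)$ be the upper limit, as $n\to\infty$, of the largest rate of a $q$-ary code with distance at least $\delta n$, locality $r$ and availability $t$.

\begin{corollary}\label{cor}
Fix $q\ge2$, $0\le\delta<1-1/q$ and $r\in\{2,3\}$. Then $R_q(\delta,r,t)=t^{-1+o(1)}$ as $t\to\infty$.
\end{corollary}

\begin{proof}
Theorems~\ref{thm:any} and~\ref{thm:small} give the upper bound. For the lower bound, take Gilbert--Varshamov codes of relative distance $\delta$ and positive rate, and store each symbol $t+1$ times.
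\end{proof}

For $r\ge4$ and fixed $q$, the optimal exponent lies between $2/(r-1)$ and $1$, and we do not determine it. In the cases of the introduction where logarithmic or polylogarithmic factors are known, those factors are smaller than our $t^{o(1)}$.

\subsection{The method of repair trees}\label{sec:method}

We treat the three theorems in one framework.

\begin{definition}\label{def:scheme}
Let $2\le t\le n$. An \emph{$(r,t)$-repair scheme with advantage $\eta$} for $\cC$ assigns to each $i\in[n]$ a random tuple $(j_1,\dots,j_r,f)$, with $j_k\in[n]$ and $f:\Sigma^r\to\Sigma$, such that
\begin{enumerate}
\item[(i)] $\prob[j_k=j]\le1/t$ for all $k\in[r]$ and $j\in[n]$;
\item[(ii)] $(j_1,\dots,j_r)$ takes at most $t^{2r}$ values;
\item[(iii)] $\prob[f(x_{j_1},\dots,x_{j_r})=x_i]\ge1/2+\eta$ for every $x\in\cC$.
\end{enumerate}
The scheme is \emph{exact} if $\eta=1/2$.
\end{definition}

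A code with $|\cC|>1$, locality $r$ and availability $t\ge2$ has an exact $(r,t)$-repair scheme. Indeed, the repair groups of a non-constant coordinate are nonempty, so $t<n$. For such a coordinate, choose one of its $t$ groups uniformly and list its elements, repeating one of them if necessary. For a constant coordinate, take $j_1=\dots=j_r$ uniform in $[t]$ and $f$ constant.

Fix a repair scheme. A \emph{repair tree} is a finite rooted tree with two kinds of internal nodes. A \emph{repair node} has $r$ ordered children, and a \emph{voting node} has any number of children. Voting nodes are needed only for Theorem~\ref{thm:lcc}. We write $\ell$ for the total number of nodes and $o$ for the root.

Given a label in $[n]$ at the root, we label the other nodes at random from the top down. A repair node with label $i$ draws a fresh tuple $(j_1,\dots,j_r,f)$ from the distribution assigned to $i$, and gives the label $j_k$ to its $k$th child. A voting node gives its own label to all its children.

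After these draws, any assignment of symbols to the leaves can be evaluated from the bottom up. A repair node applies its function $f$, and a voting node takes a most frequent value, with a fixed rule for ties. To \emph{evaluate the tree on $x\in\cC$}, we assign $x_j$ to each leaf with label $j$. If the scheme is exact and the root has label $i$, the result is always $x_i$.

Let $v$ be a node, let $U$ be a set of leaves in the subtree of $v$, and let $y\in[n]^U$. Denote by $\nu_{v,i}(U,y)$ the probability that $U$ receives the labels $y$ when the process is started at $v$ with label $i$. For $U=\emptyset$ it equals $1$. When $y$ is defined on a superset of $U$, we mean its restriction to $U$.

Fix a parameter $\gamma\in[1/t,1]$. For a nonempty set $U$ of leaves and $y\in[n]^U$, define the weight
\begin{equation}\label{eq:weight}
\lambda(U,y)=\gamma\sum_{v}\sum_{i\in[n]}\nu_{v,i}(U,y),
\end{equation}
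where $v$ runs over the nodes whose subtree contains $U$. A \emph{packet} is a pair $Q=(U,y)$ of positive weight. There are at most $n\ell2^\ell$ triples $(v,i,U)$. For each of them, $\nu_{v,i}(U,\cdot)$ is a probability distribution on at most $t^{2r\ell}$ points. Hence
\begin{equation}\label{eq:total}
\sum_Q\lambda(Q)\le\gamma n\ell2^\ell,\qquad \#\{\text{packets}\}\le n\ell2^\ell t^{2r\ell}.
\end{equation}

Let $\Lambda(U,y)$ be the maximum of $\prod_k\lambda(U_k,y)$ over all partitions of $U$ into nonempty blocks $U_k$, with $\Lambda=1$ for $U=\emptyset$. Then $\lambda\le\Lambda$, and
\begin{equation}\label{eq:super}
\Lambda(U,y)\,\Lambda(U',y)\le\Lambda(U\cup U',y)\qquad\text{whenever }U\cap U'=\emptyset .
\end{equation}

For a set $A$ of leaves, define the \emph{cost} $c_A(v)\ge1$ of each node recursively. Here $w$ runs over the children of $v$:
\begin{equation}\label{eq:cost}
c_A(v)=
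\begin{cases}
1/\gamma & \text{if $v$ is a leaf in $A$},\\
1 & \text{if $v$ is a leaf outside $A$},\\
\prod_w c_A(w) & \text{if $v$ is a voting node},\\[2pt]
\max\Big\{1,\ \dfrac1{\gamma t}\cdot\dfrac{\prod_w c_A(w)}{\max_w c_A(w)}\Big\} & \text{if $v$ is a repair node}.
\end{cases}
\end{equation}
The cost depends only on the tree, $A$, $\gamma$ and $t$, and not on the code. We will always use the last case in the following form. If $a\ge1$ designated children of a repair node $v$ are leaves in $A$, and every other child $w$ has $c_A(w)\le1/\gamma$, then
\begin{equation}\label{eq:step}
c_A(v)=\max\Big\{1,\ \frac1{\gamma^a t}\prod_{\text{other }w}c_A(w)\Big\}.
\end{equation}

\begin{lemma}\label{lem:cost}
For every node $v$, every $i\in[n]$, every $U\subseteq A$ in the subtree of $v$, and every $y\in[n]^U$,
\[
\nu_{v,i}(U,y)\le c_A(v)\,\Lambda(U,y).
\]
\end{lemma}

\begin{proof}
We use induction from the leaves up. The case $U=\emptyset$ is trivial. If $v$ is a leaf and $U=\{v\}$, then $\lambda(U,y)\ge\gamma$ and $c_A(v)=1/\gamma$, as required.

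Let $v$ have children $w_1,w_2,\dots$, and let $U_k$ be the part of $U$ in the subtree of $w_k$. At a voting node, $\nu_{v,i}(U,y)=\prod_k\nu_{w_k,i}(U_k,y)$, and the claim follows from the induction hypothesis and \eqref{eq:super}.

At a repair node,
\[
\nu_{v,i}(U,y)=\E\prod_{k\in K}\nu_{w_k,j_k}(U_k,y),\qquad K=\{k:U_k\ne\emptyset\},
\]
where the expectation is over the tuple drawn at $v$. Choose $k_0\in K$ with $c_A(w_{k_0})$ largest. We bound the factors with $k\ne k_0$ by the induction hypothesis, which is uniform in $j_k$. For the remaining factor, Definition~\ref{def:scheme}(i) and \eqref{eq:weight} give
\[
\E\,\nu_{w_{k_0},j_{k_0}}(U_{k_0},y)\le\frac1t\sum_{j\in[n]}\nu_{w_{k_0},j}(U_{k_0},y)\le\frac{\lambda(U_{k_0},y)}{\gamma t}.
\]
By \eqref{eq:super},
\[
\nu_{v,i}(U,y)\le\frac{\Lambda(U,y)}{\gamma t}\prod_{k\in K\setminus\{k_0\}}c_A(w_k).
\]
The last product omits at least one child of maximum cost, and all costs are at least $1$. It is therefore at most $\prod_wc_A(w)/\max_wc_A(w)$.
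\end{proof}

Let $Z$ be a random multiset of packets in which the multiplicities $Z(Q)$ are independent Poisson variables with means $\lambda(Q)$. Denote its law by $\pi$. This law does not depend on the label of the root.

Now give the root a label $i$, and run the labeling process independently of $Z$. Let $y$ be the resulting labels of the leaves. By a fixed rule, choose a partition of $A$ that attains $\Lambda(A,y)$. Let $P_A$ be the set of pairs $(U,y)$, where $U$ runs over the blocks of this partition. These pairs are distinct, and they have positive weight because of the term $v=o$ in \eqref{eq:weight}. The next lemma says that adding them to $Z$ has a limited effect on its law.

\begin{lemma}\label{lem:hide}
Suppose that $c_A(o)=1$. For every root label $i$, the law of $Z+P_A$ has a density $L_{A,i}$ with respect to $\pi$, and
\[
\E\,L_{A,i}(Z)^2\le2^\ell .
\]
\end{lemma}

\begin{proof}
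The Poisson probabilities give
\begin{equation}\label{eq:density}
L_{A,i}(z)=\E\prod_{Q\in P_A}\frac{z(Q)}{\lambda(Q)} .
\end{equation}
Let $P_A^*$ be an independent copy of $P_A$. Since $\E Z(Q)=\lambda(Q)$ and $\E Z(Q)^2=\lambda(Q)+\lambda(Q)^2$,
\[
\E\,L_{A,i}(Z)^2=\E\prod_{Q\in P_A\cap P_A^*}\Big(1+\frac1{\lambda(Q)}\Big)
=\E\sum_{P\subseteq P_A}\frac{\prob[P\subseteq P_A^*]}{\prod_{Q\in P}\lambda(Q)},
\]
where the inner probability is over $P_A^*$ only.

Fix $P\subseteq P_A$, and let $U$ be the union of its blocks. The numerator is at most $\nu_{o,i}(U,y)$. The denominator equals $\Lambda(U,y)$, because a better partition of $U$ would give a better partition of $A$. By Lemma~\ref{lem:cost}, each of the at most $2^\ell$ terms is at most $1$.
\end{proof}

\subsection{Upper bound for arbitrary alphabets: proof of Theorem~\ref{thm:any}}

Assume $|\cC|>1$ and take an exact $(r,t)$-repair scheme. Put
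\[
h=\lceil\sqrt{\log t}\,\rceil,\qquad S=t^{1/h},\qquad\gamma=(S/t)^{1/(r-1)}\in[1/t,1].
\]
Let $v_0$ be a leaf. For $k=1,\dots,h$, let $v_k$ be a repair node whose children are $v_{k-1}$ and $r-1$ new leaves. We call this tree a \emph{chain} of length $h$. It has $\ell=rh+1$ nodes and root $v_h$.

Let $A$ consist of all the leaves. By \eqref{eq:step}, $c_A(v_k)=\max\{1,c_A(v_{k-1})/S\}$. Since $c_A(v_0)=1/\gamma\le t=S^h$, the root has cost $1$. Lemma~\ref{lem:hide} and the Cauchy--Schwarz inequality give, for every $i$,
\[
\prob[L_{A,i}(Z)>0]\ge\frac{(\E L_{A,i}(Z))^2}{\E L_{A,i}(Z)^2}\ge2^{-\ell}.
\]
If $L_{A,i}(Z)>0$, then by \eqref{eq:density} the multiset $Z$ contains $P_A$ for some possible outcome of the labeling process. In that case the symbols at the labels occurring in $Z$ determine $x_i$, for every $x\in\cC$.

Take $\lceil2^\ell\ln t\rceil$ independent copies of $Z$. Let $J\subseteq[n]$ consist of all the labels that occur in them, together with every $i$ for which $L_{A,i}$ vanishes on all the copies. A given $i$ is of the second kind with probability at most $1/t$. Every codeword is determined by its restriction to $J$, so $|\cC|\le q^{|J|}$. Each packet has at most $\ell$ labels, so \eqref{eq:total} gives
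\[
R(\cC)\le\frac{\E|J|}n\le\lceil2^\ell\ln t\rceil\,\gamma\ell^22^\ell+\frac1t
\le t^{-1/(r-1)}\,2^{O_r(\sqrt{\log t})}.
\]
This proves Theorem~\ref{thm:any}. \qed

\subsection{Upper bound for small alphabets: proof of Theorem~\ref{thm:small}}

Over a small alphabet we may divide the leaves into two sets and apply Lemma~\ref{lem:hide} to each set separately. We use two standard facts.
\begin{itemize}
\item (Matrix Khintchine inequality \cite[Theorem 4.1.1]{Tropp}.) If $M_1,\dots,M_d$ are real $D\times D$ matrices of norm at most $b$, and $\varepsilon_1,\dots,\varepsilon_d$ are independent uniform signs, then $\E\|\sum_k\varepsilon_kM_k\|\le b\sqrt{2d\ln(2D)}$.
\item (Sauer--Shelah lemma \cite{Sauer}.) Let $0<d_0\le n'$. Suppose that a set $F\subseteq\{\pm1\}^{n'}$ does not take all sign patterns on any set of more than $d_0$ coordinates. Then $|F|\le(en'/d_0)^{d_0}$.
\end{itemize}

\begin{lemma}\label{lem:two}
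Fix an $(r,t)$-repair scheme for $\cC$, a repair tree with $\ell$ nodes, $\gamma\in[1/t,1]$ and $\theta\in(0,1/2]$. Suppose that
\begin{enumerate}
\item[(a)] the leaves are partitioned into sets $A$ and $B$ with $c_A(o)=c_B(o)=1$;
\item[(b)] for every root label $i$ and every $x\in\cC$, the tree evaluates on $x$ to $x_i$ with probability at least $1/2+\theta$.
\end{enumerate}
Then $R(\cC)=O_{r,\theta}\big(\gamma\,q^{O(\ell)}\log^2t\big)$.
\end{lemma}

\begin{proof}
For $(i,\sigma)\in[n]\times\Sigma$, let $g_{i,\sigma}(x)$ be $1$ if $x_i=\sigma$ and $-1$ otherwise. We represent the codewords by vectors, and these functions by bounded matrices, in a space of small dimension. Put
\[
T=3\cdot2^\ell/\theta,\qquad N=\ell+\lceil3\gamma n\ell2^\ell/\theta\rceil .
\]

\emph{The vectors.} A \emph{filled packet} is a packet $(U,y)$ together with an element of $\Sigma^U$. A \emph{filling} of a multiset $z$ of packets is a multiset of filled packets that becomes $z$ when the symbols are forgotten. For $x\in\cC$, let $z^x$ be the filling in which each packet $(U,y)$ carries $(x_{y(u)})_{u\in U}$.

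Our vectors are real and are indexed by the multisets of at most $N$ filled packets. Let $D$ be the number of indices. By \eqref{eq:total}, the number $H$ of filled packets is at most $n\ell(2q)^\ell t^{2r\ell}$. Also $N\ge\gamma n\ge n/t\geq1$. Therefore
\begin{equation}\label{eq:dim}
\ln D=\ln\binom{H+N}{N}\le N\ln\big(e(1+H/N)\big)=O\big(Nr\ell\log(qt)\big).
\end{equation}
Define $\psi_x$ by $\psi_x(z^x)=\sqrt{\pi(z)}$ for $|z|\le N$, with all other entries zero. Then $\|\psi_x\|\le1$.

\emph{The matrices.} Fix $(i,\sigma)$ and run the labeling process with root label $i$. For $\alpha\in\Sigma^A$ and $\beta\in\Sigma^B$, let $F(\alpha,\beta)$ be $1$ if the tree evaluates to $\sigma$ on these leaf symbols, and $-1$ otherwise. Thus $F$ is a random function. Let $P_A^\alpha$ and $P_B^\beta$ be $P_A$ and $P_B$ filled according to $\alpha$ and $\beta$. Let $G$ be the event
\[
L_{A,i}(Z+P_A)\le T,\qquad L_{B,i}(Z+P_B)\le T,\qquad|Z|\le N-\ell .
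\]
By Lemma~\ref{lem:hide}, $\E L_{A,i}(Z+P_A)=\E L_{A,i}(Z)^2\le2^\ell$, and likewise for $B$. Markov's inequality and \eqref{eq:total} show that each of the three conditions fails with probability at most $\theta/3$. Hence $\prob[G]\ge1-\theta$. Define the matrix $M_{i,\sigma}$ by
\begin{equation}\label{eq:M}
\langle\phi,M_{i,\sigma}\phi'\rangle=
\E\Bigg[\one_G\sum_{\zeta,\alpha,\beta}F(\alpha,\beta)\,
\frac{\phi(\zeta+P_A^\alpha)}{\sqrt{\pi(Z+P_A)}}\cdot
\frac{\phi'(\zeta+P_B^\beta)}{\sqrt{\pi(Z+P_B)}}\Bigg],
\end{equation}
where $\zeta$ runs over the distinct fillings of $Z$. On $G$, all the multisets in \eqref{eq:M} have size at most $N$.

Take $\phi=\phi'=\psi_x$. The only nonzero term has $\zeta=Z^x$, with $\alpha$ and $\beta$ read from $x$ at the labels of the leaves. In that term both fractions equal $1$. By (b), the corresponding value of $F$, multiplied by $g_{i,\sigma}(x)$, has expectation at least $2\theta$. Restricting to $G$ changes this by at most $\theta$. So
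\begin{equation}\label{eq:margin}
g_{i,\sigma}(x)\,\langle\psi_x,M_{i,\sigma}\psi_x\rangle\ge\theta\qquad\text{for every }x\in\cC .
\end{equation}

To bound the norm, let $\phi_z$ be the restriction of $\phi$ to the fillings of $z$. For fixed $\alpha$, the map $\zeta\mapsto\zeta+P_A^\alpha$ is injective, and there are at most $q^\ell$ pairs $(\alpha,\beta)$. Also $\prob[Z+P_A=z]=\pi(z)L_{A,i}(z)$. Consequently
\[
\E\Bigg[\one_G\sum_{\zeta,\alpha,\beta}\frac{\phi(\zeta+P_A^\alpha)^2}{\pi(Z+P_A)}\Bigg]
\le q^\ell\sum_{\substack{|z|\le N\\ L_{A,i}(z)\le T}}L_{A,i}(z)\,\|\phi_z\|^2
\le q^\ell T\|\phi\|^2 .
\]
The same estimate holds for $B$ and $\phi'$. The Cauchy--Schwarz inequality in \eqref{eq:M} now gives
\begin{equation}\label{eq:norm}
\|M_{i,\sigma}\|\le q^\ell T .
\end{equation}

\emph{Counting the codewords.} Suppose that $d$ of the functions $g_{i,\sigma}$ take all $2^d$ sign patterns on $\cC$, and let $M_1,\dots,M_d$ be their matrices. For each $\varepsilon\in\{\pm1\}^d$, apply \eqref{eq:margin} to a codeword with pattern $\varepsilon$. This gives $\|\sum_k\varepsilon_kM_k\|\ge\theta d$. By \eqref{eq:norm} and the matrix Khintchine inequality,
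\[
d\le2\theta^{-2}q^{2\ell}T^2\ln(2D).
\]
By \eqref{eq:dim}, the right side is at most some $d_0$ with $\gamma n\le d_0=O_{r,\theta}(\gamma n\,q^{O(\ell)}\log t)$.

The $qn$ functions $g_{i,\sigma}$ separate the codewords. If $d_0\le qn$, the Sauer--Shelah lemma gives $|\cC|\le(eqn/d_0)^{d_0}\le(eqt)^{d_0}$. If $d_0>qn$, the bound $|\cC|\le(eqt)^{d_0}$ is trivial. Taking logarithms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We may assume $|\cC|>1$ and $q\le t$, since otherwise the bound is trivial. Take an exact $(r,t)$-repair scheme, so that condition (b) of Lemma~\ref{lem:two} holds with $\theta=1/2$ for every tree. Let $h$ be the least odd integer with $h\ge\sqrt{\log t/\log q}$, and put
\[
S=t^{1/h},\qquad\gamma=(S/t)^{2/(r-1)}\in[1/t,1].
\]
We construct a tree with $O(rh)$ nodes that satisfies condition (a).

\emph{Odd locality, $r=2s+1$.} Take a chain $v_0,\dots,v_h$. Put $v_0$ in $A$. Of the $2s$ new leaves of each $v_k$, put $s$ in $A$ and $s$ in $B$. Since $\gamma^st=S$, equation \eqref{eq:step} gives
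\[
c_A(v_k)=\max\{1,\gamma^{-1}S^{-k}\},\qquad c_B(v_k)=1 .
\]
As $S^h=t\ge1/\gamma$, both costs equal $1$ at the root.

\emph{Even locality, $r=2s+2$.} Here $s\ge1$. Write $\mu=\gamma^{-1/2}$, so that
\[
\frac1{\gamma^st}=\frac1{\mu S},\qquad\frac1{\gamma^{s+1}t}=\frac\mu S .
\]
Take a chain $v_0,\dots,v_h$ with $v_0\in A$. For odd $k$, put $s$ of the new leaves of $v_k$ in $A$ and $s+1$ in $B$. For even $k\geq2$, put $s+1$ in $A$ and $s$ in $B$. Induction using \eqref{eq:step} gives
\[
\begin{array}{lll}
c_A(v_k)=\max\{1,\mu S^{-k}\},\quad & c_B(v_k)\le\mu\quad & (k\text{ odd}),\\[2pt]
c_A(v_k)\le\mu^2, & c_B(v_k)=1 & (k\text{ even}).
\end{array}
\]
All these costs are at most $\mu^2=1/\gamma$, as \eqref{eq:step} requires. Since $h$ is odd and $S^h\ge\mu$, we have $c_A(v_h)=1$ and $c_B(v_h)\le\mu$.

Take a second chain with the roles of $A$ and $B$ exchanged. Let the root be a repair node whose children are the tops of the two chains, $s$ leaves in $A$, and $s$ leaves in $B$. By \eqref{eq:step}, each of its two costs is at most $\max\{1,\mu/(\mu S)\}=1$.

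In both cases Lemma~\ref{lem:two} gives
\[
R(\cC)=O_r\big(t^{-2/(r-1)}\,S\,q^{O(rh)}\log^2t\big).
\]
Finally, $\log S\le\sqrt{\log q\log t}$ and $h\log q\le3\sqrt{\log q\log t}$.
\end{proof}

\subsection{Upper bound for repair with errors: proof of Theorem~\ref{thm:lcc}}

We may assume that $n$ is large in terms of $r$ and $\rho$. We first obtain a repair scheme, using two reductions of Katz and Trevisan \cite{KT}.

An adaptive binary decoder can be made non-adaptive by guessing the answers to its first $r-1$ queries and reading the resulting positions. If a guess was wrong, it outputs a random bit. This multiplies the advantage by $2^{1-r}$, so it suffices to treat non-adaptive decoders. We may assume that they make exactly $r$ queries.

For each $i$, fewer than $\rho n$ positions are queried with probability greater than $r/(\rho n)$. Answer every query to such a position with a fixed symbol, and in its place read a uniformly random position, whose value is ignored. This simulates the decoder on a word within distance $\rho n$ of the codeword, so the advantage is still $\eta$. Each query now takes any given value with probability at most $r/(\rho n)+1/n$. We obtain an $(r,t)$-repair scheme with advantage $\eta$ and $t=\rho n/(r+1)$. Condition (ii) holds because $n^r\le t^{2r}$ for large $n$.

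Errors would accumulate along a long chain, so we use a shallow tree with voting nodes. Write $r=2s$ with $s\ge2$, and put $\gamma=t^{-1/\kappa}\in[1/t,1]$. The root is a repair node whose children are $s-1$ leaves in $A$, $s-1$ leaves in $B$, and two voting nodes. Each voting node has $m$ children. Each of these is a repair node with $s$ leaves in $A$ and $s$ leaves in $B$.

The costs for $A$ and $B$ are equal. By \eqref{eq:step}, each lower repair node has cost $\gamma^{\kappa-s}=\gamma^{-1/(2m+1)}$. Each voting node therefore has cost $\gamma^{-m/(2m+1)}\le1/\gamma$. The root has cost $1$, because
\[
\frac{\gamma^{-2m/(2m+1)}}{\gamma^{s-1}t}=\frac1{\gamma^\kappa t}=1 .
\]

Fix $x\in\cC$ and condition on the tuple drawn at the root. The children of a voting node with label $j$ independently evaluate to $x_j$ with probability at least $1/2+\eta$. By Hoeffding's inequality, the vote is wrong with probability at most $e^{-2\eta^2m}\le\eta/4$. By a union bound, the whole tree is correct with probability at least $1/2+\eta/2$.

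Lemma~\ref{lem:two} applies with $\theta=\eta/2$ and $\ell=O(rm)$. It gives
\[
\log|\cC|=O_{q,r,\eta}\big(n\,t^{-1/\kappa}\log^2t\big)=O_{q,r,\rho,\eta}\big(n^{1-1/\kappa}\log^2n\big),
\]
which proves Theorem~\ref{thm:lcc}. \qed

\end{document}
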